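# A Transitive Safety Bellman Equation: Sound Discounting with Logarithmic Dependence on the Horizon

Claude

*Autonomous unpublished manuscript*

***Abstract*— Reinforcement learning approaches Hamilton-Jacobi safety analysis through a discounted Bellman equation whose solution can declare doomed states safe. For contractive backups that see only the current margin and the successor's value, this is known to be unavoidable unless no state is certified with positive margin. We introduce an equation whose value function has two arguments and whose discount is charged each time the horizon doubles. It is a $\gamma$-contraction. On every deterministic system and for every $\gamma$, its solution yields a control barrier function below the undiscounted safety value. With $N$ states and margins in $[-1,1]$, the gap is at most $2(1-\gamma)\lceil\log_2N\rceil$. For constraint sets in the $n$-dimensional unit cube, $O(n\epsilon^{-1}\log(2/\epsilon r))$ backups, each with uniform error of the inverse order, give infinite safe plans from all states with safety value above $\epsilon$. These plans obey the dynamics up to $r$ per step, and for small $r$, smooth systems with controllable linearizations and an input reserve can track them forever. The same operator certifies, for all time and under adversarial disturbances, any fixed policy that keeps a positive margin under extra perturbations of size $r$. One-step contractions need $1/(1-\gamma)$ exponential in $n$ in the worst case. Among monotone backups of logarithmic circuit depth, our dependence on $N$ is optimal and cannot be attained for two-player synthesis. Our bounds concern the discount and the number and accuracy of backups, not the cost of one backup.**

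## I. Introduction

An autonomous system is safe if it satisfies its constraints at all times. Hamilton-Jacobi analysis expresses this requirement through a value function, the best achievable minimum over time of a safety margin [1]. Fisac, Lugovoy, Rubies-Royo, Ghosh and Tomlin [2] discounted that minimum and obtained a contraction, which made the problem accessible to deep reinforcement learning. Their equation now underlies many learned safety controllers and filters [3, 4].

Discounting, however, hides late failures. The equations of [2, 5] overestimate the safety value, so they can certify states from which failure is inevitable. Other discounted equations identify the safe set exactly but vanish on all of it [6, 7], which leaves no room for approximation error. Reach-avoid methods give lasting guarantees when a target set is already known to be safe [8, 9]. The survey [4] raises the conflict between barrier inequalities and contraction as an open challenge. Theiler and Kantaros [10] recently proved a trilemma: if a stationary backup sees only the current margin and the successor's value, it cannot be contractive, sound on every system, and able to certify a positive margin.

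There is also a quantitative obstacle. The remedy proposed in [2] is to anneal $\gamma$ toward $1$. But an $n$-dimensional system can postpone failure for a time exponential in $n$, so the curse of dimensionality returns in the discount factor.

The present work addresses both obstacles with one equation. It certifies a state by finding a safe path from it to a safe cycle, and it evaluates paths by splitting them in two. Three features make this effective. The discount is charged per split, so paths of exponential length incur only linearly many charges. The margins of the two halves are combined by a minimum, so their errors do not add. Finally, the discount is pessimistic, so it absorbs overestimation by the function approximator.

We first prove that the equation is a contraction and yields a control barrier function on every deterministic system (Theorem 1). It certifies positive margins, for $\gamma$ near $1$, wherever a strictly safe path leads to a strictly safe cycle (Proposition 1). It escapes the trilemma because it can recognize a return to the same state, and it needs no prior safe set.

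For bounded constraint sets, we then obtain infinite-horizon guarantees from inexact backups, with $1/(1-\gamma)$, the number of backups and the inverse error tolerance all linear in $n$ at fixed resolution. Theorem 2 treats planning up to small jumps, and Corollary 1 removes the jumps given a controllability condition and an input reserve. Theorem 3 verifies a fixed policy under disturbances, with no regularity assumptions. Theorems 4 and 5 give lower bounds for one-step and monotone equations.

The ingredients have long histories. Recursive splitting of paths is due to Savitch [11] and appears in model checking as iterative squaring [12]. Representing infinite behavior by a path to a cycle is also standard there [13]. Goal-conditioned learning uses transitive backups for reaching problems [14–16], and [15, 16] exploit their logarithmic recursion depth. Closure certificates [17] are functions of state pairs that prove safety through one-step inductive conditions. Trajectories with small jumps, and their realization by slightly larger inputs, come from [18, 19]. Our contribution is a contractive safety equation built from these ideas, together with its error bounds and their limits.

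These results reduce safety analysis to polynomially many fitting problems of inverse-polynomial accuracy. They do not show that each fitting problem is tractable.

## II. Background

### A. System dynamics

We consider discrete-time systems

$$x_{t+1}=f(x_t,u_t),\qquad x_t\in\mathcal X,\quad u_t\in\mathcal U,\tag{1}$$

with a safety margin $l:\mathcal X\to[-1,1]$ that is negative exactly on the failure states. The nonempty sets $\mathcal X,\mathcal U$ and the maps $f,l$ are arbitrary unless stated otherwise.

We call the system *$n$-dimensional* if $\mathcal X=\mathbb R^n$ and $l=-1$ outside $[0,1]^n$. Any bounded constraint set can be put in this form by a choice of units and margin. We write $|\cdot|$ for the maximum norm. An *$r$-trajectory* is a sequence $(x_t,u_t)$ with $|x_{t+1}-f(x_t,u_t)|\le r$ for all $t$.

### B. Hamilton-Jacobi safety analysis

The margin of a trajectory is $\inf_t l(x_t)$, and the safety value is

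$$V(x)=\sup_{u_0,u_1,\dots}\ \inf_{t\ge0}l(x_t),\qquad x_0=x.\tag{2}$$

We call $h:\mathcal X\to\mathbb R$ a *control barrier function* if

$$h(x)\le\min\Big\{l(x),\ \sup_{u}h\big(f(x,u)\big)\Big\}\quad\text{for all }x.\tag{3}$$

Every set $\{h>c\}$ is then controlled invariant and contained in $\{l>c\}$. In particular $h$ is *sound*, meaning $h\le V$.

### C. Reinforcement learning

The discounted equation of [2] is

$$h(x)=(1-\gamma)l(x)+\gamma\min\Big\{l(x),\ \sup_u h\big(f(x,u)\big)\Big\}.\tag{4}$$

Its right-hand side is a $\gamma$-contraction in the supremum norm. Fitted value iteration solves such an equation by repeatedly fitting a new function to the backup of the previous one. Throughout, we write

$$\gamma\in(0,1),\qquad\lambda=1-\gamma,\qquad\delta=\lambda/2.$$

The number $\delta$ will be the error allowed in each fit.

## III. The Transitive Safety Bellman Equation

Let $\mathcal Z$ be a set of *nodes* and $w:\mathcal Z^2\to[-1,1]$ a *link function*. A *chain* from $a$ to $b$ is a sequence $a=z_0,\dots,z_\tau=b$ with $\tau\ge1$ links. Its margin is $\min_t w(z_t,z_{t+1})$. The basic choice is $\mathcal Z=\mathcal X\times\mathcal U$ with the *exact links*

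$$w\big((x,u),(x',u')\big)=\begin{cases}l(x)&\text{if }x'=f(x,u),\\-1&\text{otherwise.}\end{cases}\tag{5}$$

Evaluating a link takes one simulated transition. Our equation for $W:\mathcal Z^2\to[-1,1]$ is

$$W(a,b)=\max\Big\{w(a,b),\ \ \gamma\sup_{z}\min\{W(a,z),W(z,b)\}-(1-\gamma)\Big\}.\tag{6}$$

A claim that $b$ can be reached safely from $a$ is either checked directly or split at an intermediate node. With probability $1-\gamma$ the split is rejected and receives the worst margin, $-1$.

Denote the right-hand side of (6) by $B[W]$, and define

$$(P\circ Q)(a,b)=\sup_z\min\{P(a,z),Q(z,b)\},\qquad\phi(s)=\gamma s-\lambda.$$

Then $B[W]=\max\{w,\phi(W\circ W)\}$. The product $\circ$ is monotone and associative, and it distributes over maxima. On $[-1,1]$ we have $s-2\lambda\le\phi(s)\le s$.

For state-action nodes, we read off a safety value by asking for a reachable node that can return to itself:

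$$R[W](x)=\sup_{u,\,b}\ \min\big\{W((x,u),b),\ W(b,b)\big\}.\tag{7}$$

**Theorem 1.** *(Contraction and soundness) For every link function, $B$ is a $\gamma$-contraction on the functions $\mathcal Z^2\to[-1,1]$, with a unique fixed point $W_\gamma$. For every system (1), with the exact links (5), $V_\gamma:=R[W_\gamma]$ is a control barrier function. In particular $V_\gamma\le V$ for every $\gamma$.*

*Proof:* The operator $B$ preserves the range $[-1,1]$. Minima, maxima and suprema are nonexpansive, and $\phi$ is $\gamma$-Lipschitz. The first claim follows from Banach's theorem.

Write $W=W_\gamma$ and $H=\max\{w,\,w\circ W\}$. We show that $W\le H$. Suppose $P\le\min\{W,H\}$. Then $B[P]\le B[W]=W$, and

$$\phi(P\circ P)\le\phi(H\circ W)=\max\big\{\phi(w\circ W),\ \phi(w\circ W\circ W)\big\}.$$

The first term is at most $w\circ W$. Since $\phi(\min\{s,t\})\le\min\{s,\phi(t)\}$, the second is at most $w\circ\phi(W\circ W)\le w\circ W$. Hence $B[P]\le\min\{W,H\}$. Iterating from $P\equiv-1$ and taking the limit gives $W\le H$.

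Now let $Q(a)=\sup_b\min\{W(a,b),W(b,b)\}$, and note that $W(b,b)\le Q(b)$. Bounding $W(a,b)$ by $H(a,b)$ in this definition gives

$$Q(a)\le\sup_z\min\{w(a,z),Q(z)\}.$$

For exact links and $a=(x,u)$, the right-hand side equals $\min\{l(x),V_\gamma(f(x,u))\}$. Taking the supremum over $u$ proves (3). □

We next bound how much $W$ can underestimate a chain. The induction is the one familiar from tree approximation in hyperbolic metric spaces [20]. In both lemmas below, $W_0,\dots,W_k$ map $\mathcal Z^2$ to $[-1,1]$.

**Lemma 1.** *(Folding) Let $\eta\ge0$ and suppose $W_j\ge B[W_{j-1}]-\eta$ for $1\le j\le k$. Let $0\le K<k$ be an integer. If a chain from $a$ to $b$ has at most $2^K$ links and margin at least $c$, then*

$$W_k(a,b)\ge c-\eta-K(2\lambda+\eta).$$

*Proof:* We use induction on $K$, for all $k>K$ at once. A single link gives $W_k(a,b)\ge w(a,b)-\eta\ge c-\eta$. A longer chain splits into two chains of at most $2^{K-1}$ links. By induction, $W_{k-1}$ is at least $c-\eta-(K-1)(2\lambda+\eta)$ on the endpoints of both. Applying $\phi$ loses at most $2\lambda$, and the last backup loses at most $\eta$. □

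A *lasso* is a trajectory segment $x_0,\dots,x_j$ with $x_j=x_i$ for some $1\le i<j$. Its stem has length $i$ and its cycle has length $j-i$.

**Proposition 1.** *(Value approximation) Use exact links. If a lasso from $x$ has margin $c$, and its stem and cycle have length at most $2^K$, then $V_\gamma(x)\ge c-2(1-\gamma)K$. On a system with $N$ states,*

$$V-2(1-\gamma)\lceil\log_2N\rceil\ \le\ V_\gamma\ \le\ V.$$

*Proof:* Let $b=(x_i,u_i)$. The stem is a chain from $(x,u_0)$ to $b$, and the cycle is a chain from $b$ to itself. Apply Lemma 1 to both, with $\eta=0$ and the constant sequence $W_\gamma$. With $N$ states, two of $x_1,\dots,x_{N+1}$ coincide on any trajectory. Every trajectory therefore begins with a lasso of no smaller margin whose stem and cycle have length at most $N$. □

The next lemma is the source of the guarantees under function approximation. It shows that overestimation errors of size $\delta$ do not accumulate at all.

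**Lemma 2.** *(Unfolding) Suppose $W_j\le B[W_{j-1}]+\delta$ for $1\le j\le k$, and either $k\ge2/\lambda$ or $W_0\equiv-1$. If $W_k(a,b)>c\ge0$, then there is a chain from $a$ to $b$ with margin greater than $c-\delta$. Its links are listed in order by a recursion of depth less than $2/\lambda$.*

*Proof:* Consider a call $(j,a,b)$ with $j\ge1$ and $v:=W_j(a,b)>c$. If $w(a,b)>c-\delta$, output this link. Otherwise $w(a,b)<v-\delta$, so the second term in (6) must be at least $v-\delta$. Since $\lambda=2\delta$ and $v>0$,

$$(W_{j-1}\circ W_{j-1})(a,b)\ \ge\ \frac{v+\delta}{\gamma}\ >\ v+\delta.$$

Choose $z$ such that $W_{j-1}(a,z)$ and $W_{j-1}(z,b)$ both exceed $v+\delta$. Call $(j-1,a,z)$ and then $(j-1,z,b)$.

Starting from $(k,a,b)$, a call at depth $i$ has value greater than $i\delta$. Values are at most $1$, so $i<2/\lambda$ and the recursion terminates. Under either hypothesis, no call has index $0$. □

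We call $W_0,\dots,W_k$ an *accurate run* if $k\ge2/\lambda$ and

$$\|W_j-B[W_{j-1}]\|_\infty\le\delta\qquad(1\le j\le k).\tag{8}$$

The initialization is arbitrary. A single function with Bellman residual at most $\delta$, repeated, is also an accurate run.

## IV. Results

We now apply the equation to continuous state spaces and inexact backups, and then compare it with other possible equations.

### A. Synthesis: controllers that are safe for all time

Exact equality of continuous states is a poor learning target. We therefore take $\mathcal Z=[0,1]^n\times\mathcal U$ and the *soft links*

$$w\big((x,u),(x',u')\big)=\max\Big\{-1,\ \min\Big\{l(x),\ 1-\frac{|x'-f(x,u)|}{r}\Big\}\Big\}.\tag{9}$$

If $w$ is Lipschitz in each argument, then $B$ preserves those Lipschitz constants. The fixed point therefore has them too, however close $\gamma$ is to $1$.

**Theorem 2.** *(Safe plans from inexact backups) Consider any $n$-dimensional system and $\epsilon,r\in(0,1]$. Let*

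$$K=n\Big\lceil\log_2\frac8{\epsilon r}\Big\rceil,\qquad1-\gamma\le\frac{\epsilon}{4K}.$$

*Given an accurate run for the links (9), set $\hat V=R[W_k]-\delta$. For every $x\in[0,1]^n$:*

*(a) $\hat V(x)\ge V(x)-\epsilon$.*

*(b) If $0\le c<\hat V(x)$, unfolding generates an infinite $r$-trajectory from $x$ with $l(x_t)>c$ for all $t$. It stores $O(1/\lambda)$ nodes at a time.*

*Proof:* (a) The claim is immediate if $V(x)=-1$. Otherwise fix $-1<c<V(x)$ and a trajectory $z_t=(x_t,u_t)$ from $x$ with margin at least $c$. It stays in the unit cube. Partition the cube into $2^K$ cells of diameter at most $\epsilon r/8$. There are $1\le i<j\le2^K+1$ with $x_i$ and $x_j$ in the same cell.

The chain $z_0,\dots,z_i$ has margin at least $c$. The closed chain $z_i,\dots,z_{j-1},z_i$ has margin at least $\min\{c,1-\epsilon/8\}\ge c-\epsilon/8$. Both have at most $2^K$ links, and $k\ge2/\lambda>K$. Lemma 1 gives

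$$\hat V(x)\ge c-\frac\epsilon8-2\delta-K(2\lambda+\delta)\ge c-\frac\epsilon8-\frac72K\lambda\ge c-\epsilon.$$

Let $c$ increase to $V(x)$.

(b) Choose $u$ and $b$ such that $W_k((x,u),b)$ and $W_k(b,b)$ both exceed $c+\delta$. Lemma 2 gives chains from $(x,u)$ to $b$ and from $b$ to itself, each with margin greater than $c\ge0$. By (9), every link starts where $l>c$ and makes a jump smaller than $r$. Follow the first chain and then repeat the second forever. □

Part (b) uses only the upper inequality in (8). It remains valid if the supremum in (6) is replaced by any heuristic choice of intermediate node, and the same choices then serve for unfolding. A poor choice can lose certificates but cannot create a false one.

The proof also survives restricting $\mathcal Z$ to recorded transitions, provided for (a) that they include $z_0,\dots,z_{j-1}$. When $c>0$, none of these is a failure. Certification therefore does not require observing a constraint violation.

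To execute the plan, we use the following controllability condition.

**Condition (C).** The set $\mathcal U\subset\mathbb R^m$ is compact, $f$ is $C^1$ on $\mathbb R^n\times\mathbb R^m$, and $l$ is $L$-Lipschitz. For some $p$, the derivative of $x_p$ with respect to $(u_0,\dots,u_{p-1})$ has rank $n$ throughout $[0,1]^n\times\mathcal U^p$.

For example, controllable linear systems satisfy the rank condition with $p=n$. The following standard consequence is proved in the Appendix.

**Lemma 3.** *(Steering) Under (C) there are $C\ge1$ and $r_0\in(0,1]$ with the following property. For $r\le r_0$, every $r$-trajectory $(y_t,v_t)$ in $[0,1]^n\times\mathcal U$ admits a true trajectory $(x_t,u_t)$ with $|x_t-y_t|\le Cr$, $|u_t-v_t|\le Cr$, and $x_t=y_t$ whenever $p$ divides $t$. Computing the inputs requires looking only $p$ steps ahead.*

**Corollary 1.** *(True trajectories) Let an $n$-dimensional system satisfy (C), and let $0<r\le r_0$. Suppose its actuators can supply a set $\mathcal U^+\supseteq\mathcal U+[-Cr,Cr]^m$. Write $V$ and $V^+$ for the safety values with inputs in $\mathcal U$ and $\mathcal U^+$.*

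*(a) Every plan from Theorem 2(b) can be tracked with inputs in $\mathcal U^+$ so that $l(x_t)>c-LCr$ for all $t$.*

*(b) The barrier function $V_\gamma$ obtained from exact links over $\mathcal U^+$ satisfies*

$$V-LCr-2(1-\gamma)\big(n\lceil\log_2(1/r)\rceil+\lceil\log_2p\rceil\big)\ \le\ V_\gamma\ \le\ V^+.$$

*Proof:* Part (a) follows from Lemma 3. The upper bound in (b) is Theorem 1, and the lower bound is trivial where $V=-1$. Otherwise take a trajectory with inputs in $\mathcal U$ and margin $c>-1$. Partition the cube into $N=2^{n\lceil\log_2(1/r)\rceil}$ cells of diameter at most $r$. Two states $x_{ip},x_{jp}$ with $1\le i<j\le N+1$ share a cell. Jumping back to $x_{ip}$ at time $jp$ and repeating gives an $r$-trajectory. Lemma 3 turns it into a true lasso with margin at least $c-LCr$, whose stem and cycle have length at most $pN$. Apply Proposition 1. □

The constants $L$, $C$ and $r_0$ affect the required discount only through $\log(1/r)$.

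The input reserve also costs nothing in the limit for typical actuator bounds. Suppose the input set is $s\,\mathcal U_1$, where $\mathcal U_1$ is compact and convex with $0$ in its interior, and let $V^{(s)}$ be the safety value. For fixed $x$, $V^{(s)}(x)$ is nondecreasing in $s$, hence left-continuous outside a countable set. At every $s>0$ outside that set for which (C) holds, part (b) with $\mathcal U=s'\mathcal U_1$ and $s'\uparrow s$ gives $V_\gamma(x)\to V^{(s)}(x)$ as $\gamma\to1$.

### B. Verification: fixed policies under adversarial disturbances

The same operator can analyze a given policy $\pi$, such as one trained with (4). The chains now describe what the disturbance can do, and no controllability is needed.

Let $G(x)=\{f(x,\pi(x),d):d\in\mathcal D\}$ be the nonempty set of possible successors of $x$. Let $V^\pi(x)$ be the infimum of $l(x_t)$ over all times and all sequences with $x_0=x$ and $x_{t+1}\in G(x_t)$. Define $V^\pi_r(x)$ in the same way, requiring only $\operatorname{dist}(x_{t+1},G(x_t))\le r$. Take $\mathcal Z=\mathbb R^n$ and

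$$w(x,y)=\max\{-1,\ 1-\operatorname{dist}(y,G(x))/r\}.\tag{10}$$

**Theorem 3.** *(Infinite-horizon verification) Let $G$ be arbitrary, let $l=-1$ outside $[0,1]^n$, and let $r\in(0,1]$. Set*

$$K=1+n\lceil\log_2(8/r)\rceil,\qquad1-\gamma\le\frac1{4K}.$$

*Given an accurate run for the links (10), define*

$$\check V(x)=\inf\{\,l(y):\ y=x\ \text{ or }\ W_k(x,y)>\delta\,\}.$$

*Then $V^\pi_r\le\check V\le V^\pi$ everywhere.*

*Proof:* If $W_k(x,y)>\delta$, Lemma 2 gives a chain of positive margin from $x$ to $y$. Its jumps are smaller than $r$, so $l(y)\ge V_r^\pi(x)$. Since also $l(x)\ge V_r^\pi(x)$, the first inequality follows.

For the second, take a closed-loop trajectory and a time $\tau$. We must show that $\check V(x_0)\le l(x_\tau)$. If the trajectory is outside the cube at an earlier time, replace $\tau$ by the first such time, when $l=-1$. The case $\tau=0$ is immediate. We may thus assume that $\tau\ge1$ and that $x_0,\dots,x_{\tau-1}$ lie in the cube.

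Partition the cube into $2^{K-1}$ cells of diameter at most $r/8$, and set $i_0=0$. If $i_s=\tau-1$, set $i_{s+1}=\tau$ and stop. Otherwise let $i_{s+1}$ be the last time before $\tau$ at which the trajectory is in the cell of $x_{i_s+1}$.

These indices increase strictly, and the selected intermediate states lie in distinct cells. We obtain a chain from $x_0$ to $x_\tau$ with at most $2^{K-1}+1\le2^K$ links, each of value at least $7/8$. By Lemma 1,

$$W_k(x_0,x_\tau)\ge\frac78-\delta-\frac52K\lambda\ge\frac14-\delta>\delta,$$

because $\delta\le1/32$. Hence $\check V(x_0)\le l(x_\tau)$. □

Maximizing $\check V(x)$ over a class of policies therefore gives a valid guarantee at least as large as the best $r$-robust margin in that class.

### C. Learning: reduction to least squares

Condition (8) asks for uniform accuracy. Boosting by majority [21] obtains it from mean-square accuracy under chosen distributions.

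**Proposition 2.** *(Least-squares fits suffice) Suppose a rounding map $z\mapsto\bar z$ sends $\mathcal Z$ onto a finite subset $\mathcal Z_0$, fixes $\mathcal Z_0$, and satisfies $|w(a,b)-w(\bar a,\bar b)|\le\delta/2$. Suppose a learner returns a $[-1,1]$-valued fit with root-mean-square error at most $\delta/4$ for each target and distribution on $\mathcal Z_0^2$ submitted to it. Then an accurate run can be built from at most $\lceil2/\lambda\rceil(14\ln|\mathcal Z_0|+2)$ fits.*

*Proof:* Start from $W_0\equiv-1$. If $W_{j-1}$ depends only on rounded arguments, so does $W_{j-1}\circ W_{j-1}$. Rounding then changes $B[W_{j-1}]$ by at most $\delta/2$. It suffices to fit this target within $\delta/2$ on all of $\mathcal Z_0^2$ and extend the fit by rounding.

Let $J$ be the smallest odd integer greater than $14\ln|\mathcal Z_0|$, and give each pair weight $1$. In each of $J$ rounds, call the learner with the normalized weights, and triple the weight of every pair with error above $\delta/2$. By Markov's inequality these pairs carry at most a quarter of the weight. The final total weight is therefore at most $|\mathcal Z_0|^2(3/2)^J$.

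If the pointwise median of the fits had error above $\delta/2$ at some pair, that pair would have weight at least $3^{J/2}$. This would imply $(2/\sqrt3)^J\le|\mathcal Z_0|^2$, which is false because $\ln(2/\sqrt3)>1/7$. □

In Theorem 2, suppose $f$ and $l$ are Lipschitz and $\mathcal U\subset\mathbb R^m$ is bounded. Let $\Lambda\ge2$ bound the Lipschitz constants and the diameter of $\mathcal U$. A net with $\ln|\mathcal Z_0|=O\big((n+m)\log(\Lambda/r\delta)\big)$ then provides the rounding map. With $\lambda=\epsilon/(4K)$, the number of fits is $n(n+m)/\epsilon$ up to logarithmic factors.

### D. Optimality: comparison with other equations

*1) One-step equations:* A *one-step scheme of range $r$* assigns to each system an operator $\mathcal T$ on functions $h$ from $\mathbb R^n$ to the closed unit ball of a Banach space, which may depend on $\mathcal U$. We require that $\mathcal T[h](x)$ be determined by $x$, $l(x)$, $f(x,\cdot)$, and the values of $h$ at $x$ and within distance $r$ of $f(x,\mathcal U)$. The scheme reports a fixed $1$-Lipschitz function of the fixed point's value at $x$.

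This class includes (4), its state-action form, and its variants with disturbances of size at most $r$. The next proof combines the propagation argument of [10, Lemma 4] with a smooth system that counts.

**Theorem 4.** *(One-step equations need an exponential horizon) Let $0<r\le1/32$ and $M=\lfloor1/(16r)\rfloor^n-1$. There are two $n$-dimensional systems satisfying (C) with $p=1$ and $L=8$, with $f(\cdot,u)$ $13$-Lipschitz, and a state $x_0$ with the following property. Every $r$-trajectory from $x_0$ has margin $1$ in the first system and $-1$ in the second. Any $\gamma$-contractive one-step scheme of range $r$ that reports at least $1/2$ at $x_0$ in the first and at most $0$ in the second has*

$$\frac1{1-\gamma}\ge\frac M2.$$

*Proof:* Let $\mathcal U=[-r,r]^n$ and

$$l(x)=\max\big\{-1,\ \min\{1,\ 3-8|x-\tfrac12\mathbf 1|\}\big\}.$$

Consider the grid whose coordinates take the values $\frac14+4r+8rj$ for $0\le j<\lfloor1/(16r)\rfloor$. List its points in a snake order $y_0,\dots,y_M$, so that consecutive points are adjacent and $y_M$ is the corner with the smallest coordinates. Continue with $y_{M+i}=y_M-8ri\,e_1$ up to an index $M'$ at which the first coordinate is below $-2r$. Let $S_i=\{x:|x-y_i|\le2r\}$. Then $l=1$ on $S_0,\dots,S_M$ and $l=-1$ on $S_{M'}$.

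Choose a smooth $1$-Lipschitz function $\chi:\mathbb R^n\to[0,1]$ that equals $1$ on $[-2,2]^n$ and is supported in $(-4,4)^n$. The two systems are given, for $J=M$ and $J=M'$, by

$$f(x,u)=x+u+\sum_{i=0}^{J}\chi\Big(\frac{x-y_i}r\Big)\big(y_{\min\{i+1,J\}}-x\big).$$

The summands have disjoint supports, on which $|y_{\min\{i+1,J\}}-x|\le12r$. Thus $\|\partial_xf\|\le13$ and $\partial_uf=I$. Every $r$-trajectory moves from $S_i$ to $S_{\min\{i+1,J\}}$, so $x_0=y_0$ has the stated margins.

Let $h,h'$ be the two fixed points, let $\mathcal T$ be the operator of the first system, and set $\Delta_i=\sup_{S_i}\|h-h'\|$. For $i<M$, let $\tilde h$ equal $h'$ on $S_i\cup S_{i+1}$ and $h$ elsewhere. The systems agree on $S_i$, so $\mathcal T[\tilde h]=h'$ there. Contraction gives $\Delta_i\le\gamma\max\{\Delta_i,\Delta_{i+1}\}$, and hence $\Delta_i\le\gamma\Delta_{i+1}$. It follows that

$$\tfrac12\le\Delta_0\le2\gamma^M\le2e^{-\lambda M},$$

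so $\lambda M\le\ln4<2$. □

For $n=18$ and $r=1/64$, a one-step scheme needs $1/(1-\gamma)>3\times10^{10}$ on these systems. Theorem 2 with $\epsilon=1/2$ makes the same distinction at $1/(1-\gamma)=1440$.

*2) Monotone equations:* We finally ask whether more arguments could help further, or could handle a controller and an adversary together. We view backups as circuits, as is done for dynamic programs in [22].

A *monotone real circuit* has gates that are nondecreasing real functions of at most two arguments. We use two published lower bounds, which extend the Boolean results of [23, 24].

- **Johannsen [25].** A monotone real circuit that decides, from the edge indicators of a graph on $\nu$ vertices, whether one specified vertex is connected to another has depth $\Omega(\log^2\nu)$.
- **Bonet, Esteban, Galesi and Johannsen [26].** Given bits $t_{b,b',a}$ indexed by $\{1,\dots,\nu\}^3$, the *generated* elements form the least set that contains $1$ and contains $a$ whenever it contains $b,b'$ with $t_{b,b',a}=1$. For some $\alpha>0$, a monotone real circuit deciding whether $\nu$ is generated has depth $\Omega(\nu^\alpha)$.

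Fix finite dynamics, possibly with a disturbance, and a state $x_0$. Call $x_0$ safe if some feedback policy avoids failure under all disturbances. A *monotone scheme of depth $D\ge1$* is an operator $h\mapsto\mathcal T[h;l]$ on $[-1,1]^I$, for any finite index set $I$. Each coordinate must be computed from the entries of $h$ and $l$ by a monotone real circuit of depth at most $D$.

The scheme *decides safety* if, for every $l:\mathcal X\to\{-1,1\}$, it is a $\gamma$-contraction in the supremum norm, and a designated coordinate of its fixed point is at least $1/2$ when $x_0$ is safe and at most $0$ otherwise.

**Theorem 5.** *(Limits of monotone equations) There is $\kappa>0$ such that each of the following holds for infinitely many $N$, for some dynamics with $N$ states and at most $N$ inputs.*

*(a) With no disturbance, every monotone scheme deciding safety has $D/(1-\gamma)\ge\kappa\log^2N$.*

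*(b) With a binary disturbance, every such scheme has $D/(1-\gamma)\ge\kappa N^\kappa$.*

*Proof:* After $\lceil2/\lambda\rceil$ iterations from $h=0$, the distance to the fixed point is at most $e^{-2}<1/4$. Thresholding the designated coordinate at $1/4$ gives a monotone real circuit of depth $O(D/\lambda)$ that decides safety from the bits $(1+l(x))/2$.

For (b), take states $(a,i)$ with $1\le a\le\nu$ and $0\le i\le\nu$. The states $(1,i)$ are absorbing with margin $1$, and the states $(a,0)$ with $a\ne1$ are absorbing with margin $-1$. At every other $(a,i)$ the margin is $1$ and the controller chooses a pair $(b,b')$. This leads to an intermediate state $(a,b,b',i)$ with margin $2t_{b,b',a}-1$. From there the disturbance selects $(b,i-1)$ or $(b',i-1)$.

By induction, $(a,i)$ is safe exactly when $a$ is generated within $i$ rounds. Thus $x_0=(\nu,\nu)$ is safe exactly when $\nu$ is generated. There are $N=\Theta(\nu^4)$ states, so (b) follows from [26].

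For (a), allow only $b=b'$ and read $t_{b,b,a}$ as the indicator of an edge from $a$ to $b$. The disturbance has no effect, $N=\Theta(\nu^3)$, and $x_0$ is safe exactly when $\nu$ is connected to $1$. Apply [25]. □

A maximum, minimum or average over $N$ alternatives has depth $O(\log N)$. Part (a) therefore forces $1/(1-\gamma)=\Omega(\log N)$ for every monotone backup with a bounded number of such operations, however many arguments its value function has. Equation (6), with $\gamma R[W](x_0)$ appended as the designated coordinate, attains this order by Proposition 1.

## V. Conclusion

### A. Summary

The transitive Safety Bellman Equation is a contraction whose solution, with exact links, yields a control barrier function on every deterministic system. Its loss of margin is logarithmic in the length of a safe lasso. For bounded constraint sets at fixed resolution, a horizon $1/(1-\gamma)$ linear in the dimension suffices for planning up to small jumps and for verifying robust policies, even with backup errors of size $(1-\gamma)/2$. One-step equations need an exponential horizon in the worst case.

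### B. Implications for Hamilton-Jacobi safety analysis

Infinite-horizon guarantees from a contraction need neither a known terminal safe set nor an assumed bound on the time to failure. Theorem 5 also separates two tasks that (4) treats alike. Verifying a policy against an adversary has a monotone equation with logarithmic horizon and depth, while synthesizing one against an adversary in general does not.

### C. Implications for reinforcement learning

The minimum over time was the obstacle to applying reinforcement learning to safety. In a transitive backup it is an advantage, because it combines two estimates without adding their errors. The pessimistic discount then absorbs overestimation, which is a principal difficulty for transitive methods [16], as long as it stays below $\delta$ per backup.

### D. Limitations and future work

The value function has twice as many arguments as usual. We do not bound the size of a network representing it, the cost of optimizing over intermediate nodes, or the cost of sampling the distributions in Proposition 2. Each may be exponential in $n$.

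Exact links certify only states that have lassos. Soft links give plans with jumps, which we removed only under (C) and with an input reserve. The soundness of Theorem 3, unlike that of Theorem 2(b), requires the optimizations to be solved globally and $\gamma$ to meet the stated bound. Failures need not be observed, but we give no method for collecting data safely. We also do not treat failure probabilities in stochastic systems. Whether the required accuracy is attainable on robotic tasks remains an experimental question.

## Appendix

We prove Lemma 3. Let $F(x,\mathbf u)$ be the state reached from $x$ under the $p$ inputs $\mathbf u$. For $(x,\mathbf v)\in[0,1]^n\times\mathcal U^p$, put $A=\partial_{\mathbf u}F(x,\mathbf v)$. By (C) and compactness, the right inverse $A^+=A^\top(AA^\top)^{-1}$ has norm at most a constant $C_1$. By uniform continuity, there is $\rho>0$, independent of $(x,\mathbf v)$, such that

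$$\|\partial_{\mathbf u}F(x,\mathbf u)-A\|\le\frac1{2C_1}\quad\text{whenever }|\mathbf u-\mathbf v|\le\rho.$$

Given a target $y$, set $e=y-F(x,\mathbf v)$ and suppose $|e|\le\rho/(2C_1)$. On the ball $|\xi|\le2|e|$, the map

$$\xi\mapsto\xi+y-F(x,\mathbf v+A^+\xi)$$

has derivative $(A-\partial_{\mathbf u}F)A^+$, of norm at most $1/2$, and it sends $0$ to $e$. It therefore maps the ball into itself and has a fixed point. This gives $\mathbf u$ with $F(x,\mathbf u)=y$ and $|\mathbf u-\mathbf v|\le2C_1|e|$.

Apply this to each block of the $r$-trajectory, with $x=y_{jp}$, $\mathbf v=(v_{jp},\dots,v_{jp+p-1})$ and $y=y_{(j+1)p}$. All states and inputs within a block lie in a fixed bounded set, on which $f$ is Lipschitz. Hence $|e|\le C_2r$ for a constant $C_2$, and the construction applies for $r\le r_0:=\min\{1,\rho/(2C_1C_2)\}$. The inputs change by at most $2C_1C_2r$. The same Lipschitz bound, applied over at most $p$ steps, keeps the intermediate states within a constant multiple of $r$ of the plan. Each block ends exactly on the plan, so no error passes to the next. □
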